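\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[small]{caption}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\risk}{\mathcal{L}}
\newcommand{\passive}{\mathcal{P}}
\newcommand{\ind}[1]{\boldsymbol{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of delay in para-active learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Para-active learning trains a model on examples that many machines select
with an outdated copy of it. We study what the outdated copy costs. First,
\emph{every} stream-based active learner can be made to tolerate delays. On
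an i.i.d.\ or randomly ordered stream of $n$ examples whose labels arrive at
most $B$ steps late, a black-box reduction reproduces the learner's output
distribution exactly, with $B+O(\sqrt{B\log n}+\log n)$ additional labels in
expectation. For multiclass labels and $B\gg\sqrt n$, no reduction avoids an
overhead of order $B$. Second, for support vector machines whose sifters see
the labels, the cost falls to $B^2/n$. Suppose that the kernel is bounded and
that some predictor of norm $R$ is known to have hinge risk at most
$\Lambda$, and put $\Phi=R^2+\Lambda n$. In $T=n/B$ rounds we obtain expected
excess risk $O(R\sqrt\Phi/n)$ with $n/T^2+O(\Phi)$ expected broadcasts. This
is optimal within a factor $O(\log n)$ among example-by-example sifting
algorithms that output one kernel machine with that risk, provided
$1\ll R^2\le\Phi\ll n$ and $T\ll\Phi^{1/3}$.
\end{abstract}

\section{Introduction}

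Many learning algorithms inspect a long stream and update their model on a
small part of it. Agarwal, Bottou, Dud\'ik and Langford~\cite{ABDL} turned
this into a general plan for parallel learning: machines sift the stream,
broadcast the examples they select, and all perform the same updates. The
difficulty is that sifting then uses a model which lags $B$ examples behind.
For one importance weighted active learner, IWAL~\cite{BHLZ}, they showed
that the lag adds $B$ to the label complexity bound. They suggested that
other selective samplers~\cite{CGO,OC} should tolerate delays as well, and
they expected the plan to succeed wherever active learning does.

Subsequent guarantees rely on properties of the learner. Amin et
al.~\cite{ACDR} analyze batched queries for a family of algorithms that
includes IWAL. Black-box reductions exist in online learning, but they do
not settle this question. Running $B$ copies of the learner~\cite{WO} leaves
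each copy with $n/B$ examples. The closest precedent for our reduction is
due to Joulani, Gy\"orgy and Szepesv\'ari~\cite{JGS}, who simulate an
undelayed learner exactly with one feedback buffer per action. Their
overhead is paid per action and per value of the side information, so it
gives no useful bound on a large feature space. Sabato and Hess~\cite{SH}
study exact simulation for a different purpose, that of running pool-based
learners on streams.

We start from a symmetry. If the learner would reject each of two examples,
then exchanging them does not change the distribution of the stream. A new
example can therefore be rejected in place of an old one whose label has
already arrived, and the old one can be offered to the learner again later.
Repeating this exchange gives one buffer that serves any learner. The
learner sees a reordering of the stream with exactly the original law, so it
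keeps all its distributional guarantees. We assume nothing about its
hypothesis class, loss, noise or selection rule. The principle of redrawing
only what has been inspected is familiar from exact sampling~\cite{FH,GJL}.

The overhead of this reduction is about $B$, and in general its order cannot
be improved. Kernel support vector machines, the main application
in~\cite{ABDL}, admit a much smaller overhead of $B^2/n$. When few examples
are selected, $\sqrt k$ synchronizations then suffice to share the kernel
evaluations among $k$ machines. Accelerated variance reduction also gives
round counts of order $\sqrt k$, up to logarithms~\cite{LLMY}, but it
exchanges explicit gradient vectors. Our algorithm exchanges only a small
set of examples and uses no momentum. We prove a nearly matching lower
bound, for the parameter range stated in Theorem~\ref{thm:svm-lower}, which
also covers arbitrary messages when sufficiently many machines hold
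different distributions. Related lower bounds restrict the local
computation~\cite{AS}, concern a single round~\cite{DF}, count oracle
calls~\cite{CJJS}, or treat linear programs in low dimension~\cite{AKZ}.

Section~\ref{sec:setup} describes the reduction and its costs.
Section~\ref{sec:delays} states its guarantees and the corresponding lower
bound. Section~\ref{sec:svm} treats support vector machines. All proofs are
in the appendices.

\section{Parallel active learning by replay}
\label{sec:setup}

We describe the learner abstractly, so that one argument applies both to
buying labels and to broadcasting examples.

\subsection{Algorithms}

An example consists of features, a label, and an independent uniform random
number which supplies the learner's coin flips. The stream
$\zeta_1,\dots,\zeta_n$ is \emph{exchangeable}: its law is invariant under
permutations. This includes i.i.d.\ data and a random ordering of any fixed
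data set.

A \emph{sequential learner} has a state $h$, which may record the time and
any other history. The state determines a set $A(h)$ of examples. The
learner \emph{selects} the next example $\xi$ if $\xi\in A(h)$ and
\emph{rejects} it otherwise. In either case it moves to the state
$\passive(h,\xi)$. All these maps are measurable. We write $\phi(n)$ for the
expected number of examples selected in an undelayed run. There are two
settings.
\begin{itemize}
\item In \emph{active learning}, membership in $A(h)$ does not depend on the
label, and neither does the update on a rejected example. To \emph{query} an
example is to request its label.
\item In \emph{sifting}, membership in $A(h)$ may depend on the label, and
$\passive(h,\xi)$ is the same for all rejected $\xi$. To \emph{query} an
example is to broadcast it.
\end{itemize}
We use the delay model of~\cite{ABDL}. The decision to query $\zeta_t$ is
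made at time $t$. At that time, the answers to queries made up to time
$t-\tau(t)$ are available, where $\tau(t)\ge1$. Outstanding answers are
collected when the stream ends.

\begin{algorithm}[t]
\small
\begin{algorithmic}
\REQUIRE Sequential learner $(A,\passive)$ with initial state $h$.
\STATE Set $s=1$.
\FOR{$t=1,\dots,n$}
  \STATE Set $a_t=\zeta_t$.
  \IF{$s>t-\tau(t)$}
    \STATE Query $a_t$.
  \ELSE
    \STATE If $a_s\notin A(h)$ and $a_t\notin A(h)$, swap $a_s$ and $a_t$.
           Otherwise query $a_t$.
    \STATE Take step $s$: set $h=\passive(h,a_s)$, and then $s=s+1$.
  \ENDIF
\ENDFOR
\STATE Collect the outstanding answers, take the steps on $a_s,\dots,a_n$,
       and return $h$.
\end{algorithmic}
\caption{Replay with delays}
\label{alg:replay}
\end{algorithm}

Algorithm~\ref{alg:replay} keeps a queue of queried examples. It compares
the head of the queue with the new example. If the learner would reject
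both, it is shown the new example, and the head returns to the back of the
queue. Otherwise it is shown the head, and the new example is queried and
joins the queue.

Algorithm~\ref{alg:sync} is the form this takes in the sifting setting, with
$k$ nodes and $T$ rounds of $B$ examples. It visits the same states as
Algorithm~\ref{alg:replay} with $\tau\equiv B$. Indeed, $\xi_s$ is the
entry $a_s$ just before the possible swap at step $s$, and that swap only
replaces one rejected example by another.

\begin{algorithm}[t]
\small
\begin{algorithmic}
\REQUIRE Sequential learner $(A,\passive)$ with initial state $h$; $n=BT$.
\FOR{rounds $j=1,\dots,T$}
  \STATE Divide the positions $I_j=\{(j-1)B+1,\dots,jB\}$ among the nodes.
  \FORALL{$t\in I_j$ \emph{in parallel}}
    \STATE \emph{Admit} and broadcast $\zeta_t$ if $t\le B$, or
    $\xi_{t-B}\in A_{t-B}$, or $\zeta_t\in A_{t-B}$.
  \ENDFOR
  \FOR{$t\in I_j$ in order, at every node}
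    \STATE Set $\xi_t=\zeta_t$ if $\zeta_t$ was admitted, and
    $\xi_t=\xi_{t-B}$ otherwise.
    \STATE Set $A_t=A(h)$, and then $h=\passive(h,\xi_t)$.
  \ENDFOR
\ENDFOR
\end{algorithmic}
\caption{Synchronous replay}
\label{alg:sync}
\end{algorithm}

\subsection{Running time and communication complexity}
\label{sec:cost}

Figure~\ref{fig:summary} collects the bounds. Algorithm~\ref{alg:sync}
broadcasts at most $n/T+2\phi(n)$ examples in expectation, so the number of
rounds it needs depends only on the sampling rate. A learner that selects
$2\%$ of the stream can be reproduced in $50$ rounds by broadcasting at most
$6\%$ of the stream on average, however many updates it makes.

\begin{figure}[t]
\small\centering
\begin{tabular}{lccc}
\toprule
& \bf Any learner & \bf Any learner & \bf Kernel SVM\\
& Theorem~\ref{thm:labels}(a) & Theorem~\ref{thm:labels}(b)
& Theorem~\ref{thm:svm}\\
\midrule
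\bf Output & sequential law & sequential law & excess risk $O(R\sqrt\Phi/n)$\\
\bf Queries & $2\phi(n)+B$ & $\phi(n)+B+O(\sqrt{B\log n}+\log n)$
& $18\Phi+B^2/n$\\
\bottomrule
\end{tabular}
\caption{Expected costs when delays are at most $B$. The last column is for
i.i.d.\ data and synchronous rounds of $B$ examples.}
\label{fig:summary}
\end{figure}

The general reduction saves labels and communication. It need not save
model evaluations, because the updater tests a stored example at every step.
For a kernel expansion on the selected examples, however, repeated tests
reuse the same kernel values. Suppose that $U$ examples are selected and $V$
are broadcast. A node only needs inner products between selected examples
and examples that it holds or receives. With an even division of the stream,
it therefore makes at most
\begin{equation}
\label{eq:time}
U\,(\lceil n/k\rceil+V)
\end{equation}
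kernel evaluations, against the sequential bound of $Un$.

\section{Active learning with delays}
\label{sec:delays}

In this section the learner is arbitrary, and the stream is any exchangeable
sequence. The upper bounds hold in both settings of
Section~\ref{sec:setup} and are proved in Appendix~\ref{app:replay}.

\subsection{Generalization error}

\begin{theorem}
\label{thm:exact}
Suppose that the delays are independent of the stream. The final array
$(a_1,\dots,a_n)$ of Algorithm~\ref{alg:replay} is a reordering of
$(\zeta_1,\dots,\zeta_n)$ with the same distribution. The states visited are
those of the undelayed learner on this array. By time $t$, at least
$t-\max_{j\le t}\tau(j)$ steps have been taken.
\end{theorem}

Thus every bound on the sequential learner's error, in expectation or with
high probability, holds with the same constants. With $\tau\equiv B$, the
model at time $t\ge B$ is distributed as the sequential model after $t-B$
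examples. For IWAL this recovers the bounded-delay generalization guarantee
of~\cite{ABDL}. The theorem applies equally to the samplers of~\cite{CGO,OC}
on exchangeable streams, and to neural networks trained by margin sampling.

Delays that depend on the data, even adversarially, are covered when they
have a known bound $B$. One simply runs the algorithm with $\tau\equiv B$.

\subsection{Label complexity}

\begin{theorem}
\label{thm:labels}
\begin{enumerate}
\item[(a)] Under the assumptions of Theorem~\ref{thm:exact},
Algorithm~\ref{alg:replay} makes at most $2\phi(n)+\E\max_{t\le n}\tau(t)$
queries in expectation.
\item[(b)] Suppose that $n\ge2$ and a bound $B$ on all delays are known.
There is a black-box reduction whose output has exactly the distribution of
the undelayed learner's output, and whose expected number of queries is at
most
\[
\phi(n)+B+\sqrt{6B\ln n}+6\ln n+3 .
\]
\end{enumerate}
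\end{theorem}

Part (a) needs no advance knowledge of the delays. Part (b) removes the
factor $2$ by scattering the stream among blank entries, so that nearly all
the extra queries fall on blanks and cost nothing.

For large delays, the order of the overhead is optimal even for approximate
simulation.

\begin{theorem}
\label{thm:generic-lower}
Let $n=BT$ and $B\ge126\sqrt n$. There is an active learner, with at most $n$
possible labels, that always selects at most $28n/B$ examples and has the
following property. Suppose that an algorithm with delay $\tau\equiv B$
matches its output within total variation distance $1/20$ on every i.i.d.\
stream of length $n$. Then, for some distribution, that algorithm requests
at least $B/27000$ labels in expectation.
\end{theorem}

The learner follows a chain of pointers stored in the labels. The proof is
in Appendices~\ref{app:pointer} and~\ref{app:lower}.

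\section{Support vector machines}
\label{sec:svm}

We can beat the general bound by designing the learner together with the
reduction.

\medskip\noindent\textbf{Setting~~~}
The stream is i.i.d., the sifters see labels, and $n=BT$. Let $\psi$ be a
feature map into a Hilbert space with $\|\psi(x)\|\le1$. We represent a
labeled point by $z=y\psi(x)$, where $y\in\{-1,1\}$, and denote its law by
$\D$. Define
\[
\ell(w,z)=(1-\ip wz)_+,\qquad
\risk(w)=\E_{z\sim\D}\,\ell(w,z),\qquad
\risk^*=\min_{\|u\|\le R}\risk(u).
\]
Given $R>0$ and a bound $\Lambda\ge\risk^*$, we put
\[
\Phi=R^2+\Lambda n,\qquad \alpha=R/\sqrt\Phi\le1,\qquad
\epsilon=\frac{R\sqrt\Phi}{n}\le\sqrt{\frac{\Lambda R^2}{n}}+\frac{R^2}{n}.
\]
The output is not required to have norm at most $R$.

\medskip\noindent\textbf{The learner~~~}
An example is a pair $(z,r)$ with $r$ uniform on $[0,1]$. Start from
$w_1=0$. The margin violators at step $s$ form the set
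$M_s=\{z:\ip{w_s}z<1+\alpha\}$. Define sampling probabilities by
$p_s(z)=1/T$ for $s\le B$, and
\begin{equation}
\label{eq:double}
p_{s+B}(z)=
\begin{cases}
\min\{1,2p_s(z)\}&\text{if }z\in M_s,\\
p_s(z)&\text{otherwise.}
\end{cases}
\end{equation}
The eligible and the selected examples at step $s$ are, respectively,
\[
E_s=\{(z,r):r\le p_s(z)\},\qquad A_s=\{(z,r)\in E_s:z\in M_s\}.
\]
A rejected example gives $w_{s+1}=w_s$. A selected example gives
\begin{equation}
\label{eq:update}
w_{s+1}=w_s+\lambda_sz,\qquad
\lambda_s=\min\Bigl\{\frac{\alpha}{p_s(z)},\;1+2\alpha-\ip{w_s}z\Bigr\}.
\end{equation}
The output is $\bar w=\frac1n\sum_{s\le n}w_s$. Rule~\eqref{eq:update} is a
passive-aggressive step~\cite{CDKSS} that accounts for the importance
weight, in the spirit of~\cite{KL}. Doubling the weight of violators goes
back to Clarkson~\cite{Clarkson}. Here it ensures that the large importance
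weights at which a given point is in violation form a geometric series.
Averaging turns their total effect into a loss of only $\alpha$ in margin.

\medskip\noindent\textbf{Parallel sifting~~~}
We run Algorithm~\ref{alg:sync} on this learner, with one change. An example
$\zeta_i$ of the first batch initially stays at its node. It is broadcast in
the first round $j$ with $\zeta_i\in E_{i+(j-1)B}$, unless an admitted
example has replaced it in an earlier round. By~\eqref{eq:double}, this set
is known when round $j$ begins. If $\xi_t$ has not been broadcast, then
$\xi_t\notin E_t$, and every node knows that step $t$ is a rejection. The
change therefore has no effect on the output.

\begin{theorem}
\label{thm:svm}
For every distribution with $\risk^*\le\Lambda$ and every $T$ dividing $n$,
this $T$-round algorithm satisfies
\[
\E\,\risk(\bar w)\le\risk^*+7\epsilon .
\]
In expectation it makes at most $6\Phi$ updates and broadcasts at most
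$n/T^2+18\Phi$ examples.
\end{theorem}

The proof is in Appendix~\ref{app:svm}. By~\eqref{eq:time} and Markov's
inequality, with probability at least $0.9$ each of $k\le n$ nodes makes
\[
O\bigl(\Phi\,(n/k+n/T^2+\Phi)\bigr)
\]
kernel evaluations. In our notation, the sequential bound of Cotter,
Shalev-Shwartz and Srebro~\cite{CSS} is $n\Phi$, up to logarithms. We divide
it by a factor of order $\min\{k,T^2,n/\Phi\}$.

\medskip\noindent\textbf{Lower bound~~~}
We consider two kinds of $T$-round methods. Both may use shared random bits,
and their output is determined by these bits and the broadcasts.
\begin{itemize}
\item A \emph{sifting algorithm} has $n$ i.i.d.\ examples. In each round it
may broadcast any of them. Each decision depends on the example, its
position, the shared bits, and the broadcasts of earlier rounds.
\item A \emph{protocol} has $k$ nodes. Node $i$ knows a distribution $\D_i$
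completely, and $\D=\frac1k\sum_i\D_i$. In each round the nodes
simultaneously broadcast arbitrary self-delimiting messages.
\end{itemize}
Our method is a sifting algorithm. It also runs on nodes with different
distributions, by assigning each stream position to a uniformly random node.

\begin{theorem}
\label{thm:svm-lower}
For every $K\ge1$ there are $c,c'>0$ such that the following holds. Let
$R^2\ge1/c$, $\Phi\le cn$ and $1\le T\le n$, and assume that
$T\le c\,\Phi^{1/3}$ or $\Phi\ge n^{3/5}$. Suppose that a $T$-round method
outputs a vector $w$ with $\E\,\risk(w)\le\risk^*+K\epsilon$ for every
distribution on the unit ball of $\ell_2$ with $\risk^*\le\Lambda$.
\begin{enumerate}
\item[(a)] If it is a sifting algorithm, then on some such instance it
broadcasts at least $c'(\Phi+n/T^2)/\log n$ examples in expectation.
\item[(b)] If it is a protocol with $k\ge28T$ nodes, then on some such
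instance it broadcasts at least $c'(\Phi+n/T^2)$ bits in expectation.
\end{enumerate}
\end{theorem}

The theorem includes separable data, $\Lambda=0$. Some restriction on $T$ is
to be expected there, since ball acceleration finds a separator of a finite
sample in $\tilde O(R^{2/3})$ passes~\cite{CJJS,ACJJS}. The theorem concerns
a single kernel machine. On noise-free data, distributed boosting produces
an accurate vote of classifiers in logarithmically many
rounds~\cite{BBFM}.

\section{Conclusion}

On exchangeable data, any stream-based active learner can be made to
tolerate a delay of $B$. A replay buffer preserves its output law at an
additive cost of about $B$ labels, and for large $B$ some learners require
this order. Support vector machines need only $B^2/n$ additional broadcasts,
which is nearly optimal in the range of Theorem~\ref{thm:svm-lower}. We leave
open the exact overhead for binary labels and the tradeoff for noisy support
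vector machines outside that range.

\begin{thebibliography}{99}
\small

\bibitem{ABDL}
A.~Agarwal, L.~Bottou, M.~Dud\'ik, and J.~Langford.
Para-active learning. arXiv:1310.8243, 2013.

\bibitem{BHLZ}
A.~Beygelzimer, D.~Hsu, J.~Langford, and T.~Zhang.
Agnostic active learning without constraints. In \emph{NIPS}, 2010.

\bibitem{CGO}
N.~Cesa-Bianchi, C.~Gentile, and F.~Orabona.
Robust bounds for classification via selective sampling. In \emph{ICML}, 2009.

\bibitem{OC}
F.~Orabona and N.~Cesa-Bianchi.
Better algorithms for selective sampling. In \emph{ICML}, 2011.

\bibitem{ACDR}
K.~Amin, C.~Cortes, G.~DeSalvo, and A.~Rostamizadeh.
Understanding the effects of batching in online active learning.
In \emph{AISTATS}, 2020.

\bibitem{WO}
M.~J. Weinberger and E.~Ordentlich.
On delayed prediction of individual sequences.
\emph{IEEE Transactions on Information Theory}, 48(7), 2002.

\bibitem{JGS}
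P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari.
Online learning under delayed feedback. In \emph{ICML}, 2013.

\bibitem{SH}
S.~Sabato and T.~Hess.
Interactive algorithms: from pool to stream. In \emph{COLT}, 2016.

\bibitem{FH}
J.~A. Fill and M.~Huber.
The randomness recycler: a new technique for perfect sampling.
In \emph{FOCS}, 2000.

\bibitem{GJL}
H.~Guo, M.~Jerrum, and J.~Liu.
Uniform sampling through the Lov\'asz local lemma. In \emph{STOC}, 2017.

\bibitem{LLMY}
J.~D. Lee, Q.~Lin, T.~Ma, and T.~Yang.
Distributed stochastic variance reduced gradient methods by sampling extra
data with replacement. \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem{AS}
Y.~Arjevani and O.~Shamir.
Communication complexity of distributed convex learning and optimization.
In \emph{NIPS}, 2015.

\bibitem{DF}
Y.~Dagan and V.~Feldman.
Interaction is necessary for distributed learning with privacy or
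communication constraints. In \emph{STOC}, 2020.

\bibitem{CJJS}
Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford.
Thinking inside the ball: near-optimal minimization of the maximal loss.
In \emph{COLT}, 2021.

\bibitem{AKZ}
S.~Assadi, N.~Karpov, and Q.~Zhang.
Distributed and streaming linear programming in low dimensions.
In \emph{PODS}, 2019.

\bibitem{CDKSS}
K.~Crammer, O.~Dekel, J.~Keshet, S.~Shalev-Shwartz, and Y.~Singer.
Online passive-aggressive algorithms.
\emph{Journal of Machine Learning Research}, 7, 2006.

\bibitem{KL}
N.~Karampatziakis and J.~Langford.
Online importance weight aware updates. In \emph{UAI}, 2011.

\bibitem{Clarkson}
K.~L. Clarkson.
Las Vegas algorithms for linear and integer programming when the dimension
is small. \emph{Journal of the ACM}, 42(2), 1995.

\bibitem{CSS}
A.~Cotter, S.~Shalev-Shwartz, and N.~Srebro.
The kernelized stochastic batch perceptron. In \emph{ICML}, 2012.

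\bibitem{ACJJS}
H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford.
Stochastic bias-reduced gradient methods. In \emph{NeurIPS}, 2021.

\bibitem{BBFM}
M.-F. Balcan, A.~Blum, S.~Fine, and Y.~Mansour.
Distributed learning, communication complexity and privacy.
In \emph{COLT}, 2012.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem{NW}
N.~Nisan and A.~Wigderson.
Rounds in communication complexity revisited.
\emph{SIAM Journal on Computing}, 22(1), 1993.

\bibitem{GPW}
M.~G\"o\"os, T.~Pitassi, and T.~Watson.
Query-to-communication lifting for BPP. In \emph{FOCS}, 2017.

\bibitem{MYZ}
X.~Mao, G.~Yang, and J.~Zhang.
Gadgetless lifting beats round elimination: improved lower bounds for
pointer chasing. arXiv:2411.10996, 2024.

\bibitem{Nemirovski}
A.~Nemirovski.
On parallel complexity of nonsmooth convex optimization.
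\emph{Journal of Complexity}, 10(4), 1994.

\end{thebibliography}

\newpage
\appendix

\section{Analysis of replay}
\label{app:replay}

We condition on the delays. The pairs $(s,t)$ compared by
Algorithm~\ref{alg:replay} are then deterministic, with $s<t$. Entry $t$ is
untouched before time $t$, so we may regard the whole array $a$ as
initialized to $\zeta$.

\begin{lemma}
\label{lem:swap}
After each comparison and possible swap, $a$ has the same distribution as
$\zeta$.
\end{lemma}

\begin{proof}
Assume that this holds before the comparison of $a_s$ and $a_t$. An entry is
never moved after its step has been taken, so the current state is a fixed
function $h(a_1,\dots,a_{s-1})$. Let $\pi$ transpose coordinates $s$ and
$t$, and let
\[
W=\{a:\ a_s\notin A(h(a_1,\dots,a_{s-1}))\text{ and }
a_t\notin A(h(a_1,\dots,a_{s-1}))\}.
\]
The new array $a'$ is $\pi a$ on $W$ and $a$ elsewhere. The set $W$ is
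invariant under $\pi$, and $\pi a$ has the law of $a$. Hence, for every
measurable $S$,
\[
\P(a'\in S)=\P(a\in S\setminus W)+\P(\pi a\in S\cap W)=\P(a\in S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We first check that the algorithm uses only available information. At the
end of each time $t$, every entry $a_j$ with $j\le t$ that awaits its step
was queried at a time no later than $j$. This follows by induction, since
position $t$ receives either the newly queried $\zeta_t$ or the earlier
entry $a_s$. When $s\le t-\tau(t)$, the answer for $a_s$ is therefore
available. If a swap occurs, the example given to the learner is rejected,
and no answer is needed for it.

Step $s$ is taken on the final value of $a_s$, so the states are those of
the undelayed learner on the final array. Lemma~\ref{lem:swap} gives the law
of that array. Finally, if no step is taken at time $t$, then
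$s>t-\tau(t)$, and the number of times without a step so far is
$t-(s-1)\le\tau(t)$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
(a) The times without a step account for at most $\max_t\tau(t)$ queries.
At any other time, a query requires $a_s\in A(h)$ or $a_t\in A(h)$. The
array is exchangeable by Lemma~\ref{lem:swap}, and $h$ depends only on its
first $s-1$ entries. Thus each of these two events has the probability that
the undelayed learner selects its $s$th example. Summing over $s$ gives at
most $2\phi(n)$.

(b) Let $m=\lceil B+\sqrt{6B\ln n}+6\ln n\rceil$. If $m\ge n$, query
everything. Otherwise choose a uniformly random set of $n$ positions among
$n^2$. Place the stream on these positions in order, and fill the others
with blanks. The padded sequence is exchangeable. Extend the learner so that
it rejects blanks without changing its state, and run
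Algorithm~\ref{alg:replay} on the padded sequence with constant delay
$B'=mn$. Queries of blanks are free. By Theorem~\ref{thm:exact}, the real
entries of the final array have the law of the original stream, so the
output has the required distribution.

Call the placement \emph{good} if every interval of $B'$ positions contains
at least $B$ real examples. The count in an interval is hypergeometric with
mean $m$. The Chernoff bound holds for sampling without
replacement~\cite{Hoeffding}, so this count is below $B$ with probability at
most $\exp(-(m-B)^2/(2m))\le n^{-3}$. The placement is therefore good with
probability at least $1-1/n$.

For a good placement, the run respects the true delays. To see this,
postpone the processing of each blank until the next real example arrives,
or until the stream ends and all answers are in. A real entry $a_s$ was
queried at a position at most $s$ and is needed at position $s+B'$. The
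first real example at or after that position comes at least $B$ real
examples later, so the answer is available. For a bad placement, which is
known in advance, query all $n$ examples and perform the same run after the
stream ends. This leaves the output unchanged and adds at most $1$ to the
expected cost.

The first $B'$ positions contain $m$ real examples on average. A later query
of a real example requires either that $a_t\in A(h)$, or that $a_s$ and
$a_t$ are both real. As in (a), the probabilities of the first event sum to
at most $\phi(n)$. By Lemma~\ref{lem:swap}, the second event has probability
at most $n^{-2}$ at each of at most $n^2$ positions. The expected cost is
thus at most $\phi(n)+m+2$.
\end{proof}

\section{Analysis of the kernel learner}
\label{app:svm}

Write $\theta=1+2\alpha\le3$ and $C_s(z)=\alpha/p_s(z)$, and define
\[
g_s(z)=\ind{z\in M_s}\,\bigl(\theta-\ip{w_s}z-C_s(z)/2\bigr)_+ .
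\]
The usual potential argument controls $g_s$, which can be far below the
hinge loss when $p_s(z)$ is small. Averaging removes this gap.

\begin{lemma}
\label{lem:average}
For every run and every $z$, we have
$\ell(\bar w,z)\le\frac1n\sum_{s\le n}g_s(z)$.
\end{lemma}

\begin{proof}
Let $b_s=C_s(z)/2$ if $z\in M_s$ and $p_s(z)<1$, and let $b_s=0$ otherwise.
Then
\begin{equation}
\label{eq:slack}
g_s(z)\ge1+\alpha-\ip{w_s}z-b_s .
\end{equation}
Indeed, the right side is nonpositive if $z\notin M_s$. If $z\in M_s$, the
inequality follows from $C_s(z)/2\le b_s+\alpha/2$.

Fix a residue class of $s$ modulo $B$. By~\eqref{eq:double}, the successive
nonzero values of $b_s$ in this class are $\alpha T/2,\alpha T/4,\dots$.
Summing over the $B$ classes gives $\sum_sb_s\le\alpha n$.
Averaging~\eqref{eq:slack} now yields
$\frac1n\sum_sg_s(z)\ge1-\ip{\bar w}z$. The left side is also nonnegative.
\end{proof}

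\begin{proof}[Proof of Theorem~\ref{thm:svm}]
By Theorem~\ref{thm:exact}, we may analyze the updates and the risk in an
undelayed run on i.i.d.\ examples. Let $u$ attain $\risk^*$. Consider a
selected example, and abbreviate $\mu=\ip{w_s}z$, $C=C_s(z)$ and
$\lambda=\min\{C,\theta-\mu\}$. Note that $\lambda\ge\alpha$. For
$\kappa>0$, the inequalities $\ip uz\ge1-\ell(u,z)$ and $\|z\|\le1$ give
\begin{equation}
\label{eq:potential}
\tfrac12\|w_s-\kappa u\|^2-\tfrac12\|w_{s+1}-\kappa u\|^2
\ge\lambda(\kappa-\mu-\lambda/2)-\kappa C\,\ell(u,z).
\end{equation}
The left side is zero on a rejected example, and its sum over all steps is
at most $\kappa^2R^2/2$. Given the past and $z$, selection has probability
$p_s(z)\ind{z\in M_s}$, and $p_s(z)C_s(z)=\alpha$. The terms
$\kappa C\ell(u,z)$ therefore have expected sum at most
$\kappa\alpha n\risk^*$.

\emph{Updates.} Take $\kappa=2\theta$. Since
$\alpha\le\lambda\le\theta-\mu$, the first term on the right
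of~\eqref{eq:potential} is at least $\alpha\theta$. Hence
\[
\phi(n)\le2\theta R^2/\alpha+2n\risk^*
\le6R\sqrt\Phi+2\Lambda n\le3R^2+3\Phi+2\Lambda n\le6\Phi .
\]

\emph{Risk.} Take $\kappa=\theta$. The step size $\lambda$ maximizes
$x(\theta-\mu-x/2)$ over $x\in[0,C]$. Comparing with $x=0$ and $x=C$ shows
that this maximum is at least $Cg_s(z)$. Therefore
\[
\alpha\sum_{s\le n}\E\int g_s\,d\D\le\theta^2R^2/2+\theta\alpha n\risk^* .
\]
We have $\alpha\risk^*\le\epsilon$ and $R^2/(\alpha n)=\epsilon$, so
Lemma~\ref{lem:average} gives
\[
\E\,\risk(\bar w)\le(1+2\alpha)\risk^*+\frac{9R^2}{2\alpha n}
\le\risk^*+7\epsilon .
\]

\emph{Broadcasts.} The first round broadcasts $B/T=n/T^2$ examples on
average. Later admissions number at most $2\phi(n)$ on average, by the proof
of Theorem~\ref{thm:labels}(a). It remains to count examples of the first
batch that are broadcast in later rounds. Such a broadcast, made for
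position $s+B$, requires $\xi_s\in E_{s+B}\setminus E_s$. Both sets are
determined by the first $s-1$ steps. Apply Lemma~\ref{lem:swap} just before
the comparison at step $s$. It shows that $\xi_s$ is independent of those
steps and has the law of a fresh example. The event therefore has
probability
\[
\E\int(p_{s+B}-p_s)\,d\D\le\E\int_{M_s}p_s\,d\D=\P(\xi_s\in A_s).
\]
These probabilities sum to at most $\phi(n)$. The expected total is at most
$n/T^2+3\phi(n)\le n/T^2+18\Phi$.
\end{proof}

\section{A pointer chasing lemma}
\label{app:pointer}

Both lower bounds use a version of pointer chasing~\cite{NW}. We need a
bound proportional to the \emph{total} number of pointers. The proof uses
the density-restoring partitions of G\"o\"os, Pitassi and Watson~\cite{GPW},
which Mao, Yang and Zhang~\cite{MYZ} applied to two-party pointer chasing.
We combine them with a charging argument for permutations. Logarithms in
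this appendix are binary.

There are $L+1$ layers of $N$ vertices. For $i\le L$, player $i$ holds a
uniformly random bijection $f$ from layer $i$ to layer $i+1$, and a uniform
sign $\sigma(v)$ for each vertex $v$ of layer $i$. All these choices are
independent. The \emph{entry} of $v$ is $(f(v),\sigma(v))$. The first
$G\le N$ vertices of layer $1$ start $G$ disjoint paths. After $T$ rounds,
all signs are guessed from the published information and shared random bits.
A path \emph{fails} if the guess is wrong at one of its vertices in layers
$1,\dots,L$. Let $F$ be the number of failed paths.

In the \emph{message version}, all players simultaneously publish a message
in each round. We write $H$ for the entropy of the transcript given the
shared bits. In the \emph{query version}, each round publishes the entries
of a set of vertices chosen from the shared bits and the earlier answers. We
write $Q$ for the expected number of queried vertices.

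\begin{lemma}
\label{lem:pointer}
Let $L=28T$ and suppose that $\E F<G/8$. Then $H\ge NL/48-2LT$ in the message
version, and $Q\ge NL/24$ in the query version.
\end{lemma}

\begin{proof}
We fix the shared bits and average over them at the end. We begin with the
message version.

\emph{Dense sets.} Let $\rho$ specify the entries of some vertices of one
layer, consistently with a bijection. These vertices are \emph{fixed}, and
the others are \emph{free}. Let $\Omega_\rho$ be the set of inputs of that
player which extend $\rho$. For nonempty $\X\subseteq\Omega_\rho$, the
\emph{deficiency} of $(\X,\rho)$ is $\log(|\Omega_\rho|/|\X|)\ge0$. The pair
is \emph{dense} if every extension $\rho'$ that fixes $j$ more vertices
satisfies
\[
\frac{|\X\cap\Omega_{\rho'}|}{|\X|}
\le(3/2)^j\,\frac{|\Omega_{\rho'}|}{|\Omega_\rho|}.
\]

Any pair can be partitioned into dense pieces. Start with $\Y=\X$. While
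$\Y$ is nonempty, choose a maximal extension $\rho'$ of $\rho$, fixing $j$
more vertices, such that
$|\Y\cap\Omega_{\rho'}|/|\Y|\ge(3/2)^j|\Omega_{\rho'}|/|\Omega_\rho|$. One
exists because $\rho$ itself qualifies. Make
$(\Y\cap\Omega_{\rho'},\rho')$ a piece and remove it from $\Y$. The piece is
dense by maximality. Its deficiency exceeds that of $(\X,\rho)$ by at most
\begin{equation}
\label{eq:restore}
\log(|\X|/|\Y|)-j\log(3/2),
\end{equation}
where $\Y$ is the set before removal. For the piece containing a uniform
element of $\X$, the first term has expectation at most
$\int_0^1\log(1/x)\,dx=\log e$.

\emph{An observer.} We give an observer more than the transcript. For each
layer she maintains a pair $(\X,\rho)$, where $\X$ is the set of inputs
consistent with her view. Initially nothing is fixed. The \emph{frontier} of
a path is its first vertex that is not fixed, and vertices of layer $L+1$
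are never fixed. In each round, every player reveals the following to her,
in order:
\begin{enumerate}
\item[(i)] its message;
\item[(ii)] the entries of its vertices that were frontiers at the start of
the round, which become fixed;
\item[(iii)] the piece of the above partition that contains its input;
\item[(iv)] all its remaining entries, which become fixed, if more than
$N/2$ of its vertices are now fixed.
\end{enumerate}
What a player reveals in a round depends only on its own input and the view
at the start of the round. Given the view after any round, the inputs are
therefore independent and uniform on their sets $\X$. All pairs are then
dense, and each layer has either no free vertices or at least $N/2$.

If a layer has $N'$ free vertices, the entry of each is uniform on $2N'$
values under $\Omega_\rho$. Density thus implies that every free vertex $v$
in layers $1,\dots,L$ satisfies
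\begin{equation}
\label{eq:spread}
\max_{v'}\P(f(v)=v'\mid\text{view})\le3/N,\qquad
\max_{b}\P(\sigma(v)=b\mid\text{view})\le3/4 .
\end{equation}

\emph{Few vertices are fixed.} In expectation, (i) increases a player's
deficiency by the entropy of its message given the view. The messages of one
round are conditionally independent, and the view contains all earlier
messages. By the chain rule, these increases total at most $H$. In (ii),
$|\Omega_\rho|$ is divided by the number of possible values of the revealed
entries. The logarithm of that number bounds their entropy, so the expected
deficiency does not increase. Step (iv), when it applies, sets the
deficiency to zero.

Deficiencies start at zero and remain nonnegative. By~\eqref{eq:restore},
the expected number of vertices fixed in (iii) is at most
$(H+LT\log e)/\log(3/2)\le2H+3LT$. Step (ii) fixes at most $GT\le NT$
vertices, and (iv) at most doubles the total. The final number $Z$ of fixed
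vertices therefore satisfies
\begin{equation}
\label{eq:fixed}
\E Z\le2NT+4H+6LT .
\end{equation}

\emph{A frontier moves slowly.} Consider one path. Suppose that at the start
of a round its frontier $v$ lies in layer $i\le L$. Call a vertex $v'$ of
layer $i+1$ \emph{open} if it is not the image of a vertex fixed at that
time. Its \emph{run} is the longest sequence $v',f(v'),\dots$ of vertices
that are fixed at the end of the round. The run may be empty. The vertex
$f(v)$ is open, and the frontier advances by one plus the length of its run.

Given the view at the start of the round, the runs depend only on the inputs
of layers beyond $i$. They are thus independent of $f(v)$.
By~\eqref{eq:spread}, the expected advance is at most $1$ plus $3/N$ times
the expected total length of the runs of all open vertices.

The runs counted for this path, over all rounds, are disjoint. Within a
round this holds because $f$ is injective. In a later round the frontier
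lies in a layer $i'\ge i+1$, and runs start in layer $i'+1$. Suppose that a
later run meets an earlier one. By injectivity, the first vertex of the
later run and its predecessor in layer $i'$ both belong to the earlier run.
That predecessor is already fixed, so the first vertex is not open, a
contradiction.

The total length of all these runs is consequently at most $Z$, and the
expected total advance is at most $T+3\E Z/N$. The frontier reaches layer
$L+1$ with probability at most $(T+3\E Z/N)/L$. If it does not, then
by~\eqref{eq:spread} its sign is guessed incorrectly with conditional
probability at least $1/4$. Hence
\begin{equation}
\label{eq:fail}
\frac{\E F}{G}\ge\frac14\Bigl(1-\frac TL-\frac{3\,\E Z}{NL}\Bigr).
\end{equation}
Inequalities \eqref{eq:fixed} and~\eqref{eq:fail} are linear, so they remain
true after averaging over the shared bits. With $L=28T$ and $\E F<G/8$, they
give $12H+18LT>NL/4$. This proves the first bound.

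In the query version, (i) fixes the queried entries and (iii) is omitted.
Then $\X=\Omega_\rho$ throughout, so \eqref{eq:spread} and~\eqref{eq:fail}
still hold. Now $\E Z\le2NT+2Q$, which gives $6Q>NL/4$.
\end{proof}

\section{Lower bounds}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:generic-lower}]
Take $L=28T$, $G=1$ and $N=\lfloor n/(20L^2)\rfloor$. The assumption on $B$
ensures that $N\ge1$. The features of an example are a uniformly random
vertex of layers $1,\dots,L$. Its label is the entry of that vertex, coded
as one of $2N\le n$ values.

The learner waits for the first vertex of the path and selects it, then
waits for the second vertex, and so on. It outputs the selected examples, of
which there are at most $L=28n/B$. Its expected total waiting time on an
unlimited stream is $NL^2\le n/20$. It therefore outputs the whole path with
its signs with probability at least $19/20$, and the delayed algorithm does
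so with probability at least $9/10$.

Regard the unlabeled stream and the algorithm's coins as shared bits. The
queries in a block of $B$ positions depend only on these bits and on answers
from earlier blocks. This is the query version of the game, with
$\E F\le1/10$. Lemma~\ref{lem:pointer} gives
$Q\ge NL/24\ge n/(960L)\ge B/27000$. As $Q$ is an average over inputs, some
input attains the bound.
\end{proof}

For Theorem~\ref{thm:svm-lower} we encode the paths by margin constraints.
Each path becomes a chain with a small allowed slack per link, an idea
related to Nemirovski's construction~\cite{Nemirovski} and to the chains
of~\cite{CJJS}. Put $C_K=24(128K)^2$.

\begin{lemma}
\label{lem:encode}
Let $R^2\ge8$, $\Phi\le n/(68K)$ and $C_KL^3\le\Phi$. Set
$G=\lfloor\Phi/(C_KL^3)\rfloor$ and $N=\lfloor nG/\Phi\rfloor$. Every input
of the game determines a distribution $\D$ on the unit ball of $\ell_2$ with
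$\risk^*\le\Lambda$ and the following properties.
\begin{enumerate}
\item[(a)] Each vertex of layers $1,\dots,L$ contributes two points
determined by its entry. These points have a common mass $q\le1/(8NL)$.
Neither $q$ nor the rest of $\D$ depends on the input.
\item[(b)] A fixed rule turns any vector $w$ into guesses for which
$\risk(w)-\risk^*\ge16K\epsilon\,F/G$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct points of norm at most $2$ and a comparator of norm at most
$R/2$. Halving the points and doubling all predictors gives the stated
normalization. Put
\[
\eta=128K\alpha L,\qquad q=\frac{\Phi}{8nGL},\qquad q_0=\frac{\Phi}{4n}.
\]
Then $q\le1/(8NL)$, $Gq\eta=16K\epsilon$, $2GLq=q_0$ and
$3GL\eta^2\le R^2/8$.

Take orthonormal vectors $e$ and $e_v,e'_v$ for all vertices $v$. Each
vertex $v$ of layers $1,\dots,L$ contributes a \emph{link} and a \emph{sign
point},
\[
e+e_{f(v)}-e_v\qquad\text{and}\qquad e+\sigma(v)e'_v-e_v,
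\]
each of mass $q$. Each of the $G$ starting vertices $v$ also contributes a
\emph{source}, defined according to two cases.
\begin{itemize}
\item If $\Lambda n\ge R^2$, let $\beta=\min\{1,\eta\}$. The source is
$(1-\beta)e+(\beta/\eta)e_v$, with mass $q\eta/\beta$. In this case we also
give the point $-e$ mass $q_0$.
\item If $\Lambda n<R^2$, then $\alpha\ge1/\sqrt2$ and $\eta\ge2L$. The
source is $-e+(2/\eta)e_v$, with mass $q\eta/2$.
\end{itemize}
Links and sign points have total mass at most $1/4$. The other points so far
have mass at most $Gq(1+\eta)+q_0\le17K\Phi/n\le1/4$. The remaining mass, at
least $1/2$, goes to $e$. This establishes (a).

Define $u$ by $\ip ue=1$, by $\ip u{e_v}=\eta$ at all path vertices, and by
$\ip u{e'_v}=\sigma(v)\eta$ at path vertices in layers $1,\dots,L$. Its other
coordinates are zero. Then $\|u\|^2\le1+3GL\eta^2\le R^2/4$. Every point
except $-e$ has margin exactly $1$. Thus $\risk(u)=2q_0\le\Lambda$ in the
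first case and $\risk(u)=0$ in the second.

Given $w$, guess $\sigma(v)$ to be the sign of $\ip w{e'_v}$, with ties
broken arbitrarily. Write $\ip we=1+\delta$, and let $\delta_+$ and
$\delta_-$ be the positive and negative parts of $\delta$. Suppose that a
path $v_1,v_2,\dots$ fails at $v_j$, where $j\le L$. The sign point of $v_j$
then has loss at least $\ip w{e_{v_j}}-\delta$. For $i<j$, the link of $v_i$
has loss at least $\ip w{e_{v_i}}-\ip w{e_{v_{i+1}}}-\delta$. Together these
points contribute at least
\begin{equation}
\label{eq:chain}
q\bigl(\ip w{e_{v_1}}-L\delta_+\bigr)
\end{equation}
to $\risk(w)$. Different paths use different points.

In the first case, $0\le\eta(1-\beta)/\beta\le1$, so the source of this path
contributes at least $q(\eta-\delta_+-\ip w{e_{v_1}})$. The points $e$ and
$-e$ contribute at least $\delta_-/2+q_0(2+\delta)\ge2q_0+q_0\delta_+$.
Adding these bounds and~\eqref{eq:chain} over the failed paths gives
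\[
\risk(w)-\risk(u)\ge q_0\delta_++Fq\bigl(\eta-(L+1)\delta_+\bigr)
\ge Fq\eta .
\]
In the second case, the source contributes at least
$q(\eta+\eta\delta/2-\ip w{e_{v_1}})$. Since $\eta\ge2L$, its sum
with~\eqref{eq:chain} is at least $q\eta(1-\delta_-/2)$. The point $e$
contributes at least $\delta_-/2$, and $Gq\eta\le1$. Again
$\risk(w)-\risk(u)\ge Fq\eta$. Property (b) follows from
$\risk^*\le\risk(u)$ and $Gq\eta=16K\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:svm-lower}]
We take $c$ small enough, depending on $K$, that Lemma~\ref{lem:encode}
applies with $L=1$, and also with $L=28T$ when $T\le c\,\Phi^{1/3}$. For
either value of $L$, run the method on the distribution given by a random
input of the game. Its risk guarantee and Lemma~\ref{lem:encode}(b) imply
$\E F\le G/16$.

Both kinds of methods yield strategies for the message version. For a
protocol, assign $\lfloor k/L\rfloor$ nodes to each layer. These nodes
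account for at least $1/(2L)$ of $\D$, whereas the links and sign points of
the layer have mass at most $1/(4L)$. Spread those points evenly over these
nodes, and complete every $\D_i$ with the part of $\D$ that does not depend
on the input. Each player can then simulate its nodes, and any unassigned
nodes can be simulated by everyone. The entropy $H$ is at most the expected
number of bits sent.

For a sifting algorithm, the shared bits choose the type of each of the $n$
examples: the link of a given vertex, its sign point, or a given point that
does not depend on the input. The probabilities of the types do not depend
on the input. Each player knows the examples of its layer and makes their
broadcast decisions. A broadcast is described by its round, its position and
one entry, which takes $O(\log n)$ bits. If $V$ examples are broadcast, then
$H\le1+O(\log n)\,\E V$.

Let $H^*$ be the worst-case expected number of bits in the first case, and
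the worst-case value of this bound on $H$ in the second. We bound $H^*$ from
below in two ways. The constants $c_1,c_2>0$ depend only on $K$.

First take $L=1$. Then $F$ counts the errors made in guessing $G$
independent uniform signs. With $h_2$ the binary entropy function, Fano's
inequality and the concavity of $h_2$ give
\[
H^*\ge G\bigl(1-h_2(1/16)\bigr)\ge G/2\ge c_1\Phi .
\]
This holds for every $T\le n$.

Next suppose that $T\le c\,\Phi^{1/3}$, and take $L=28T$. We have
$G\ge\Phi/(2C_KL^3)$ and $N\ge nG/(2\Phi)$, so $NL\ge n/(4C_KL^2)$.
Lemma~\ref{lem:pointer} gives $H^*\ge c_2n/T^2-56T^2$. Since
$T^2\le\Phi\le H^*/c_1$, it follows that $n/T^2\le(1+56/c_1)H^*/c_2$. If
instead $T>c\,\Phi^{1/3}$, then $\Phi\ge n^{3/5}$ by assumption, and
$n/T^2\le\Phi/c^2\le H^*/(c_1c^2)$.

In both cases $H^*$ is at least a constant multiple of $\Phi+n/T^2$, which
is (b). For small $c$ we also have $H^*\ge c_1\Phi\ge2$. The additive $1$ in
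the bound for sifting algorithms can therefore be absorbed, which gives (a).
\end{proof}

\end{document}
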